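\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\begin{document}

\title[A Short Proof of the CLT for Partial Sphere Coverings]{A Short Proof of the Central Limit Theorem\\ for Random Partial Sphere Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60D05; Secondary 60F05}
\keywords{Berry--Esseen bound, bounded differences, central limit theorem, random covering, spherical caps, Stein's method}

\begin{abstract}
Hoehner and Th\"ale proved a quantitative Central Limit Theorem for the volume covered by $N$ independent uniform caps of measure $1/N$ on $\Sp$, when $d$ is at most a small multiple of $\log N$. We give a short, self-contained proof of their theorem. It replaces the analysis of interacting caps by the observation that each covered point has exactly one first cap covering it. For $d\geq2$ and $N\geq 2^d$, we obtain the bound $160\cdot2^d/\sqrt N$ on the Kolmogorov distance between the standardized volume and a standard Gaussian variable. This also improves their rate and their range of dimensions.
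\end{abstract}

\maketitle

\section{Introduction and main result}

How much does one need to know about the overlaps of $N$ random caps in order to prove that the volume of their union is nearly Gaussian? In this paper we show that, for caps of measure $1/N$, the geometry of the overlaps is needed only to bound the variance from below.

Let $\sigma$ be the uniform probability measure on $\Sp$, $d\geq2$, and write $C_N(x)$ for the closed cap of measure $1/N$ with center $x$. Given independent points $X_1,\ldots,X_N$ with law $\sigma$, put
\[
V_N:=\sigma\left(\bigcup_{i=1}^N C_N(X_i)\right),\qquad W_N:=\frac{V_N-\E[V_N]}{\sqrt{\var(V_N)}}.
\]
We compare $W_N$ with a standard Gaussian variable $\mathcal N(0,1)$, with distribution function $\Phi$ and density $\varphi$, in the Kolmogorov distance
\[
d_K(W_N,\mathcal N(0,1)):=\sup_{z\in\R}|\PP(W_N\leq z)-\Phi(z)|.
\]

Hoehner and Kur \cite{HK} studied $V_N$ as a geometric version of the balls-into-bins problem. They showed that $\var(V_N)\geq e^{-C_1}c_1^{d-1}N^{-1}$ for $N\geq C_0^d$, with absolute constants $c_1\in(0,1)$ and $C_0,C_1>0$. Hoehner and Th\"ale \cite[Theorem~1]{HT} then proved that if $0<\alpha<(2\log(2/c_1))^{-1}$ and $2\leq d(N)\leq\alpha\log N$ for all large $N$, then
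\begin{equation}\label{eq:HT}
d_K(W_N,\mathcal N(0,1))\leq C\,N^{\alpha\log(2/c_1)-1/2}
\end{equation}
for all large $N$, where $C$ is an absolute constant. Their proof combines the variance bound with a second-order Berry--Esseen inequality of Shao and Zhang \cite[Corollary~2.5]{SZ25}. To apply it, they estimate the interactions of pairs and triples of caps over all recombinations of three independent samples.

For Euclidean balls in fixed dimension, asymptotic normality of the covered volume goes back to Moran \cite{Moran}. Kolmogorov bounds of order $N^{-1/2}$ were obtained by Goldstein and Penrose \cite{GP} on the torus, by size biasing, and by Lachi\`eze-Rey and Peccati \cite{LRP} for random grains. Chatterjee \cite[Proposition~3.3]{Cha} gave a Wasserstein bound for balls in general metric spaces. Like the estimate behind \eqref{eq:HT}, it involves the probability that two centers lie within twice the radius of each other. The first inequality in our main result has no such factor.

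\begin{theorem}\label{thm:main}
Let $d\geq2$ and $N\geq2^d$. Then
\begin{equation}\label{eq:main}
d_K(W_N,\mathcal N(0,1))\leq\frac{8}{N^{3/2}\var(V_N)}\leq\frac{160\cdot2^d}{\sqrt N}.
\end{equation}
In particular, if $0<\alpha<(2\log2)^{-1}$ and $d=d(N)$ satisfies $2\leq d(N)\leq\alpha\log N$ for all large $N$, then
\begin{equation}\label{eq:rate}
d_K(W_N,\mathcal N(0,1))\leq160\,N^{\alpha\log2-1/2}
\end{equation}
for these $N$, and $W_N$ converges in distribution to $\mathcal N(0,1)$ as $N\to\infty$.
\end{theorem}

\begin{remark}
Since $\log2<\log(2/c_1)$, the bound \eqref{eq:rate} implies \eqref{eq:HT} in its whole range, whatever the value of $c_1\in(0,1)$. For fixed $d$, the bound \eqref{eq:main} gives the rate $N^{-1/2}$ of \cite[Remark~2]{HT}.
\end{remark}

The proof follows Chatterjee's principle \cite{Cha} of reducing normal approximation to the concentration of an auxiliary sum. The simplification lies in how this concentration is obtained. We reveal the caps in a fixed order, so that each covered point is assigned to the first cap that covers it. A given point of the sphere then makes a bounded total contribution to the auxiliary sums, however many caps contain it. Moving one cap therefore changes these sums by at most $16/N^2$, for every configuration and in every dimension (Lemma~\ref{lem:differences}). This one deterministic estimate takes the place of the second-order inequality, the recombinations and the interaction terms in \cite{HT}. We use no result from \cite{HK}, \cite{HT} or \cite{SZ25} without proof: both the variance bound and the normal approximation inequality that we need are derived below.

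\section{Preliminaries}

We begin with a lower variance bound of the same type as the one in \cite{HK}. The proof uses the classical second moment formula for the measure of a random set \cite{Rob} and the doubling estimate for caps from \cite[Lemma~9]{HT}, whose one-line derivation we repeat.

\begin{prop}\label{prop:variance}
If $d\geq2$ and $N\geq2^d$, then $\var(V_N)\geq 2^{-d}/(20N)$.
\end{prop}

\begin{proof}
Put $\psi(t):=(1-2/N+t)^N$ and $H:=\sigma(C_N(X_1)\cap C_N(X_2))$. Two given points $u,v$ are both uncovered with probability $\psi(\sigma(C_N(u)\cap C_N(v)))$. By Fubini's theorem, $\E[(1-V_N)^2]=\E[\psi(H)]$, $\E[1-V_N]=(1-1/N)^N$ and $\E[H]=N^{-2}$. Since $N\geq4$ and $(1-2/N)^{N-2}\geq e^{-2}$, we have $\psi''\geq e^{-2}N(N-1)\geq N^2/10$ on $[0,\infty)$. Taylor's formula at $\E[H]$ gives
\[
\var(V_N)=\E[\psi(H)]-\psi(\E[H])\geq\frac{N^2}{20}\var(H).
\]
If $r\leq\pi/2$ is the geodesic radius of the caps, then $H>0$ forces $X_2$ to lie within distance $2r$ of $X_1$. As $\sin(2t)\leq2\sin t$ on $[0,r]$,
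\[
\PP(H>0)\leq\frac1N\cdot\frac{\int_0^{2r}\sin^{d-2}t\,dt}{\int_0^{r}\sin^{d-2}t\,dt}\leq\frac{2^{d-1}}N.
\]
By the Cauchy--Schwarz inequality, $\E[H^2]\geq\E[H]^2/\PP(H>0)\geq2^{1-d}N^{-3}$. Hence $\var(H)\geq2^{1-d}N^{-3}-N^{-4}\geq2^{-d}N^{-3}$, and the claim follows.
\end{proof}

The second tool is a variant of the exchangeable-pair bound of Zhang \cite[Theorem~4.1]{Zhang}, which builds on Shao and Zhang \cite{SZ19}. The idea of combining exchangeability with the monotonicity in Stein's equation is theirs. We phrase it as the tangent inequality for convex functions, which leaves no remainder term to estimate.

Let $X_0$ be one more point with law $\sigma$, independent of $X_1,\ldots,X_N$, and let $\E_0$ denote integration over $X_0$ alone. Write $t^\pm:=\max(\pm t,0)$.

\begin{prop}\label{prop:stein}
Let $V$ be a bounded measurable function of $X_1,\ldots,X_N$ with standard deviation $s>0$, and let $W:=(V-\E[V])/s$. Let $B_k:=V-V^{(k)}$, where the superscript $(k)$ means that $X_k$ is replaced by $X_0$. Suppose that $A_1,\ldots,A_N$ are bounded measurable functions of $X_0,\ldots,X_N$ such that
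\begin{itemize}
\item[(i)] $A_k$ changes sign when $X_0$ and $X_k$ are interchanged;
\item[(ii)] $\sum_{k=1}^N\E_0[A_k]=V-\E[V]$.
\end{itemize}
Put $T_\pm:=\sum_{k=1}^N\E_0[A_k^\pm B_k]$ and $\tau:=\max_\pm\sqrt{\var(T_\pm)}$. Then
\[
d_K(W,\mathcal N(0,1))\leq\tau/s^2.
\]
\end{prop}

\begin{proof}
Let $g:\R\to[0,1]$ be nondecreasing, and let $G$ be an indefinite integral of $g$. By (i), $\E[A_k^\mp G(W)]=\E[A_k^\pm G(W^{(k)})]$. Using (ii), the identity $\pm A_k=A_k^\pm-A_k^\mp$, and then the convexity of $G$, we get
\[
\pm s^2\,\E[WG(W)]=s\sum_{k=1}^N\E\big[A_k^\pm\big(G(W)-G(W^{(k)})\big)\big]\leq\E[T_\pm\,g(W)].
\]
Equality holds for $G(w)=w$, so $\E[T_\pm]=\pm s^2$. Thus $\pm s^2\,\E[WG(W)-g(W)]$ is at most $\cov(T_\pm,g(W))$. Since $\var(g(W))\leq1/4$, it follows that
\begin{equation}\label{eq:convex}
\big|\E[g(W)-WG(W)]\big|\leq\frac{\tau}{2s^2}.
\end{equation}

Now fix $z\in\R$. The continuous function
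\[
h(w):=\frac{\Phi(\min(w,z))\,\big(1-\Phi(\max(w,z))\big)}{\varphi(w)}
\]
solves Stein's equation $h'(w)-wh(w)=\mathbf 1\{w\leq z\}-\Phi(z)$ for $w\neq z$. Therefore $G_1(w):=h(w)+(w-z)^+$ and $G_2(w):=(w-z)^+$ are indefinite integrals of
\[
g_1(w):=wh(w)+1-\Phi(z)\qquad\text{and}\qquad g_2(w):=\mathbf 1\{w>z\}.
\]
Both $g_1$ and $g_2$ are nondecreasing with values in $[0,1]$. For $g_1$ this is standard (cf.\ \cite[Lemma~2.3]{CGS}): it equals $(1-\Phi(z))m(w)$ for $w\leq z$ and $1-\Phi(z)m(-w)$ for $w\geq z$, where $m(w):=(\Phi/\varphi)'(w)=\int_0^\infty te^{wt-t^2/2}\,dt$ is positive and increasing. Finally, for every $w\in\R$,
\[
\mathbf 1\{w\leq z\}-\Phi(z)=\big(g_1(w)-wG_1(w)\big)-\big(g_2(w)-wG_2(w)\big).
\]
Put $w=W$, take expectations and apply \eqref{eq:convex} twice.
\end{proof}

Lastly, we recall the bounded differences inequality for the variance \cite[Corollary~3.2]{BLM}. If a measurable function $T$ of $N$ independent variables changes by at most $c$ whenever one variable is changed, then
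\begin{equation}\label{eq:BD}
\var(T)\leq Nc^2/4.
\end{equation}
Indeed, the $N$ increments of the Doob martingale of $T$ are orthogonal, and each of them, given the past, lies in an interval of length $c$.

\section{Proof of Theorem \ref{thm:main}}

Let $q:=1-1/N$. For $0\leq k\leq N$, let $\chi_k:\Sp\to\{0,1\}$ be the indicator function of $C_N(X_k)$, so that
\begin{equation}\label{eq:marginals}
\int\chi_k\,d\sigma=\frac1N\qquad\text{and}\qquad\E[\chi_k(u)]=\frac1N\quad\text{for every }u.
\end{equation}
The set missed by the first $k$ caps has indicator function $P_k:=\prod_{i=1}^k(1-\chi_i)$, where $P_0:=1$, and $V_N=1-\int P_N\,d\sigma$. For $1\leq k\leq N$, define
\[
a_k:=(\chi_k-\chi_0)P_{k-1}\,q^{N-k},\qquad
b_k:=(\chi_k-\chi_0)P_{k-1}\prod_{i=k+1}^N(1-\chi_i).
\]
We apply Proposition~\ref{prop:stein} to $V=V_N$, with
\[
A_k:=\int a_k\,d\sigma\qquad\text{and}\qquad B_k=V_N-V_N^{(k)}=\int b_k\,d\sigma.
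\]
Thus $A_k$ is the average of $B_k$ over $X_{k+1},\ldots,X_N$. This choice corresponds to the fixed-order form of Chatterjee's construction described by Chen and R\"ollin \cite{CR}.

\begin{lemma}\label{lem:telescope}
The variables $A_1,\ldots,A_N$ satisfy conditions \textup{(i)} and \textup{(ii)} of Proposition~\ref{prop:stein}.
\end{lemma}

\begin{proof}
Condition (i) holds because $P_{k-1}$ involves neither $X_0$ nor $X_k$. Since $(\chi_k-1/N)P_{k-1}=qP_{k-1}-P_k$, we have
\[
\sum_{k=1}^N\E_0[a_k]=\sum_{k=1}^N\big(q^{N-k+1}P_{k-1}-q^{N-k}P_k\big)=q^N-P_N.
\]
As $\E[V_N]=1-q^N$, integration over the sphere gives (ii).
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:differences}
Moving one of the points $X_1,\ldots,X_N$ changes each of the sums $T_\pm=\sum_{k=1}^N\E_0[A_k^\pm B_k]$ by at most $16/N^2$.
\end{lemma}

\begin{proof}
Each of $A_k$ and $B_k$ is a difference of two numbers in $[0,1/N]$, so $|A_k|,|B_k|\leq1/N$. Next, $|a_k|,|b_k|\leq\chi_kP_{k-1}+\chi_0$. We have $\sum_{k=1}^N\chi_kP_{k-1}\leq1$, because at most one cap is the first to cover a given point, and $N\E_0[\chi_0]=1$ by \eqref{eq:marginals}. Hence, for every configuration and at every point of the sphere,
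\begin{equation}\label{eq:firstcap}
\sum_{k=1}^N\E_0\big[|a_k|+|b_k|\big]\leq4.
\end{equation}
Now move $X_j$ to $\widetilde X_j$, and mark the resulting quantities with a tilde. All the functions $a_k$ and $b_k$ are unchanged outside the set $D:=C_N(X_j)\cup C_N(\widetilde X_j)$, which does not depend on $X_0$. Applying \eqref{eq:firstcap} to both configurations, we obtain
\begin{align*}
|T_\pm-\widetilde T_\pm|
&\leq\frac1N\sum_{k=1}^N\E_0\big[|A_k-\widetilde A_k|+|B_k-\widetilde B_k|\big]\\
&\leq\frac1N\int_D\sum_{k=1}^N\E_0\big[|a_k-\widetilde a_k|+|b_k-\widetilde b_k|\big]\,d\sigma
\leq\frac{8\,\sigma(D)}{N}\leq\frac{16}{N^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:differences} and \eqref{eq:BD} give $\var(T_\pm)\leq64/N^3$, and Proposition~\ref{prop:variance} gives $\var(V_N)\geq2^{-d}/(20N)>0$. By Lemma~\ref{lem:telescope} we may apply Proposition~\ref{prop:stein}, which yields
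\[
d_K(W_N,\mathcal N(0,1))\leq\frac{8}{N^{3/2}\var(V_N)}\leq\frac{160\cdot2^d}{\sqrt N}.
\]
If $d\leq\alpha\log N$ with $\alpha<(2\log2)^{-1}$, then $2^d\leq N^{\alpha\log2}\leq N$, so \eqref{eq:main} applies and gives \eqref{eq:rate}. The exponent there is negative, which proves the convergence in distribution.
\end{proof}

\begin{remark}
The proof of the first inequality in \eqref{eq:main} uses nothing about the caps except \eqref{eq:marginals}. That inequality therefore holds for the measure of the union of $N\geq2$ i.i.d.\ random subsets of any probability space, provided that their indicator functions are jointly measurable and satisfy \eqref{eq:marginals}, and that the variance is positive. The proportion of occupied bins, when $N$ balls are thrown independently and uniformly into $N$ bins, is one example.
\end{remark}

\end{document}
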